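\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\Ical}{\mathcal{I}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Tcal}{\mathcal{T}}
\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\kl}{\mathrm{kl}}
\DeclareMathOperator{\artanh}{artanh}

\title{Sharp Limits of Online and Distributed Algorithms\\ for the Hide-and-Seek Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the hide-and-seek problem of Shamir (2014), one of $d$ coins has bias $\rho$, and it must be found with limited communication or memory. Shamir showed that an algorithm which retains $b$ bits per instance needs $\Omega(d/(b\rho^2))$ instances. He conjectured the same bound when $b$ bits summarize a batch of $n=\Ocal(1/\rho^2)$ instances. We determine the sample complexity up to constant factors throughout this range, for all $d$ and $b$, even with unrestricted interaction. For $b=o(d/\log d)$, the conjectured rate is correct exactly when $n\rho^2\min\{b,n,\log(d/b)\}$ stays bounded. For algorithms with $b$ bits of memory, we show that the known lower bound is too small by a factor of order $\log(1/\rho)$, and we find the leading constant. With $p$ passes and error probability $\delta$, in a wide range of parameters, the optimal sample size is asymptotic to $d\log_2(1/\rho)\log(1/\delta)/(2pb\rho^2)$.
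\end{abstract}

\section{Introduction}

A learning algorithm often cannot keep all of its data in view. Two reasons are especially common:
\begin{itemize}
\item \emph{Communication constraints:} The sample is divided among machines, and each machine may send only a short message.
\item \emph{Memory constraints:} The sample arrives as a stream, and only a short state is carried from one instance to the next.
\end{itemize}
Shamir \cite{Sha14} analyzed both through one problem, called hide-and-seek. Each instance consists of $d$ independent signs. All are fair except one, which equals $+1$ with probability $\frac12+\rho$, and the task is to locate it. Suppose that there are $m$ batches of $n$ instances, each reduced to $b$ bits. His main results \cite[Theorems 2 and 3]{Sha14} bound the worst-case success probability by
\begin{equation}\label{eq:shamir}
\frac3d+21\sqrt{\frac{m\rho^2b}{d}}\quad\Big(n=1,\ \rho\le\frac14\Big),
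\qquad
\frac3d+5\sqrt{mn\min\Big\{\frac{10\rho b}{d},\rho^2\Big\}}\quad\Big(\rho\le\frac1{4n}\Big).
\end{equation}
He conjectured that the second bound should depend on $mn\rho^2b/d$, for all $\rho=\Ocal(1/\sqrt n)$. This would give a common lower bound of order $d/(b\rho^2)$ on the sample size, under either constraint.

We find the optimal sample size under each constraint. The two answers depart from $d/(b\rho^2)$ in opposite directions.
\begin{itemize}
\item For distributed algorithms with $\rho=\Ocal(1/\sqrt n)$, the optimal sample size is
\[
\Theta\left(\frac{\log d}{\rho^2}+\frac{d}{b\rho^2}\,(1+\sigma^2)e^{-\sigma}\right),
\]
where $\sigma$ is explicit and has order $\rho\sqrt{n\min\{b,n,\log(2+d/b)\}}$. This settles the conjecture over its whole range. The lower bound allows any number of rounds of interaction, and the upper bound uses one message per machine.
\item An algorithm with $b$ bits of memory and $p$ passes needs $\Omega(d\log(1/\rho)/(pb\rho^2))$ instances. No relation among $d,b,p$ and $\rho$ is assumed. For at least polylogarithmic memory, we give an algorithm that matches this bound up to the unavoidable term $\log(d)/\rho^2$. As $\rho\to0$, the leading constants match as well.
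\item As a consequence, the lower bounds of \cite{Sha14} for expert advice and stochastic optimization gain the square root of a logarithm when the constraint is memory.
\end{itemize}

\subsection*{Related Work}

The order of the communication bound is known for $n=1$. Acharya, Canonne, Sun and Tyagi \cite{ACST20,ACST22} found the interactive sample complexity of sparse mean estimation on the cube, and for sparsity one their rate is our formula at $n=1$. For larger batches, the main tool has been the distributed data processing inequality of Braverman, Garg, Ma, Nguyen and Woodruff \cite{BGMNW16}. It allows full interaction but requires a bounded likelihood ratio. Truncation provides this when $n\rho^2$ is below an inverse logarithm. In the same regime, $\rho=\Ocal(1/\sqrt{n\log d})$, the general theorem of Dagan and Shamir \cite{DS18} gives the conjectured rate up to a logarithmic factor.

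The closest upper bounds are those of Amiraz, Krauthgamer and Nadler \cite{AKN22} for sparse normal means. Their machines vote for their largest coordinates, and the total communication is $o(d)$ once the standardized signal per machine exceeds roughly $\log\log d/\sqrt{\log d}$. This already indicates that Shamir's conjecture cannot hold everywhere. They left matching lower bounds open. Our distributed protocol combines their voting idea with median elimination \cite{EMM06}. What is new is the lower bound, the location of the transition, and the rate up to constants on both sides of it, including for messages too short to name a coordinate.

Memory lower bounds for sparse and planted problems appear in \cite{Sha14,SD15,DS18,GHPS26}; see also \cite{KJ26} for the information cost of testing a coin. To our knowledge, the best previous bound for hide-and-seek is $\Omega(d/(pb\rho^2))$, which follows from \cite{Sha14} for one pass and from \cite{BGMNW16} in general. A logarithmic cost of counting is known for the coin problem \cite{BGW20,BGZ21,BGLWWZ24}. For example, \cite{BGLWWZ24} shows that computing most of the majorities of $t<N^c$ streams of length $N$ takes $\Omega(t\log(N)/p)$ bits, for $p<\log N$ passes. These results do not cover hide-and-seek. Here the algorithm need not learn the majority of a typical coordinate, it may have far less than one bit per coordinate, and the stream may be far longer than $1/\rho^2$. We do use an idea of Braverman, Garg and Woodruff \cite{BGW20}, which is to charge a memory state for what it knows about inputs of every age.

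\section{Information-Constrained Protocols}

We write $\log$ for the natural logarithm and measure information in nats. The binary entropy function is $h$, and $\kl(\cdot\|\cdot)$ is the binary relative entropy. The letters $c,C$ denote positive constants that may change from line to line. Throughout, $d\ge4$ and $0<\rho\le1/4$, and $b,n,m,p$ are positive integers.

\begin{definition}[Distributed protocols]
Each of $m$ machines holds a batch of $n$ i.i.d.\ instances. In a \emph{$(b,n,m)$ protocol} \cite{Sha14}, the machines speak once each, in order. A message has $b$ bits and depends on the speaker's batch and on earlier messages. In an \emph{interactive $(b,n,m)$ protocol}, bits are written on a public board, whose contents determine who writes next and when to stop. No machine writes more than $b$ bits in total. In both cases the output is a function of the transcript.
\end{definition}

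\begin{definition}[Memory-bounded protocols]
A \emph{$p$-pass $b$-memory protocol} reads $m$ i.i.d.\ instances $p$ times in the same order. Its state lies in $\{0,1\}^b$. Each new state is an arbitrary function of the previous state, the current instance, the position and the pass number. The output is a function of the last state.
\end{definition}

All protocols may use shared random coins free of charge. By publishing its states, a $p$-pass $b$-memory protocol becomes an interactive $(pb,1,m)$ protocol.

\section{Basic Results}

\begin{definition}[Hide-and-seek \cite{Sha14}]
Under $\Pr_j$, for $j\in\{1,\ldots,d\}$, an instance in $\{-1,+1\}^d$ has independent coordinates. Coordinate $j$ has mean $2\rho$ and the others have mean zero. The \emph{success probability} of an estimate $\tilde J\in\{1,\ldots,d\}$ is $q=\frac1d\sum_j\Pr_j(\tilde J=j)$.
\end{definition}

Our impossibility results bound this average, and our protocols succeed with the stated probability for every $j$. So the results hold for the worst-case success probability too.

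We begin with communication. Let $\psi(u)=\kl(\frac{1+u}2\|\frac12)$, which increases from $0$ to $\log2$ on $[0,1]$. Define
\begin{equation}\label{eq:defs}
\ell=\min\Big\{b,\ n,\ \log_2\Big(2+\frac db\Big)\Big\},\qquad
\sigma=2\rho n\,\psi^{-1}\Big(\frac{\ell\log2}{n}\Big),\qquad
g(y)=\frac{2(e^y-1-y)}{y^2},
\end{equation}
with $g(0)=1$. Since $u^2/2\le\psi(u)\le u^2\log2$, we have $4n\rho^2\ell\le\sigma^2\le6n\rho^2\ell$. Also, $g(\sigma)=\Theta(e^\sigma/(1+\sigma^2))$.

\begin{theorem}\label{thm:commlow}
For every $K>0$ there is a constant $C$ such that, whenever $n\rho^2\le K$, every interactive $(b,n,m)$ protocol satisfies
\[
q\le\frac2d+C\,g(\sigma)\,\frac{mn\rho^2b}{d}.
\]
\end{theorem}

When $\rho\le1/(4n)$ we have $\sigma\le1/2$. In this range the theorem replaces $\rho b/d$ in (\ref{eq:shamir}) by $\rho^2b/d$ and removes the square root. For larger $\rho$ the factor $g(\sigma)$ can be large, and the next theorem shows that it is the right factor.

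\begin{theorem}\label{thm:commup}
Suppose that $n\rho^2\le K$. The least $m$ for which some $(b,n,m)$ protocol has $q\ge2/3$ satisfies
\[
mn=\Theta\left(\frac{\log d}{\rho^2}+\frac{d}{b\rho^2g(\sigma)}\right),
\]
with constants depending only on $K$. The same is true for interactive protocols.
\end{theorem}

Thus, for $b=o(d/\log d)$, Shamir's conjectured bound holds when $n\rho^2\ell$ is bounded and fails whenever $n\rho^2\ell\to\infty$. For example, take $\rho=1/(2\sqrt n)$, $n\ge(\log_2d)^2$ and $1\le b\le\log_2d$. Then $\sigma=\sqrt{2b\log2}-\Ocal(1)$, and the optimal number of machines is
\[
\Theta\big(d\,e^{-\sqrt{2b\log2}}\big),
\]
whereas the conjecture would require $\Omega(d/b)$.

We turn to memory. By Theorem \ref{thm:commup}, a lower bound for all $(b,1,m)$ protocols cannot exceed order $(\log d+d/b)/\rho^2$. A larger bound holds when old states are overwritten.

\begin{theorem}\label{thm:memlow}
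There is a universal constant $C$ with the following property. Consider any $p$-pass $b$-memory protocol on $m\ge\rho^{-2}$ instances, and let
\[
\Delta=\left(1+C\,\frac{\log\log(1/\rho)}{\log(1/\rho)}\right)\frac{2\rho^2mpb}{d\log_2(1/\rho)}.
\]
Then
\[
q\le\frac2d+2\Delta\qquad\text{and}\qquad 1-q\ge\exp\left(-\frac{\Delta+h(1/d)}{1-1/d}\right).
\]
\end{theorem}

\begin{theorem}\label{thm:memup}
For all $\epsilon,\delta\in(0,1)$ there is a constant $C$ such that, whenever $b\ge C\log^2(d/\rho)$, some deterministic $p$-pass $b$-memory protocol has error probability at most $\delta$ for every $j$ and uses
\[
m\le(1+\epsilon)\,\frac{d\,(\log_2(1/\rho)+C)}{2pb\rho^2}\,\log\frac1\delta+C\,\frac{\log d}{\rho^2}
\]
instances.
\end{theorem}

Even an unconstrained algorithm needs $\Omega(\log(d)/\rho^2)$ instances (Lemma \ref{lem:success}), and a protocol can always ignore extra instances. So the hypothesis $m\ge\rho^{-2}$ costs at most a constant factor, and it is automatic for large $d$. The two theorems therefore give the following.

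\begin{corollary}
If $b\ge C\log^2(d/\rho)$, the least sample size at which a $p$-pass $b$-memory protocol attains $q\ge2/3$ is
\[
\Theta\left(\frac{\log d}{\rho^2}+\frac{d\log(1/\rho)}{pb\rho^2}\right).
\]
Fix $\delta\in(0,1)$, and let $d\to\infty$ and $\rho\to0$ with $\log^2(d/\rho)=o(b)$ and $pb\log d=o(d\log(1/\rho))$. Then the least sample size for $q\ge1-\delta$ is
\[
(1+o(1))\,\frac{d\log_2(1/\rho)}{2pb\rho^2}\,\log\frac1\delta.
\]
\end{corollary}

Appendix \ref{app:proofs} contains the proofs. Both lower bounds compare $\Pr_j$ with the law in which no coordinate is biased, and ask how far the protocol can move the conditional mean of the likelihood ratio of coordinate $j$. The main ideas are as follows.
\begin{itemize}
\item A machine can spend $\ell$ bits to name the best of $2^\ell$ coordinates, whose likelihood ratio is about $e^\sigma$. The three terms defining $\ell$ reflect three limits on this strategy: the message length, the largest possible sum of $n$ signs, and the supply of coordinates. To show that nothing is better, we split each posterior distribution into a mild perturbation of the prior and a spike. The perturbation obeys the conjectured bound. The spike pays in relative entropy according to how far out in the tail it lies.
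\item For memory, we cut the stream into blocks slightly shorter than $1/\rho^2$. Knowledge of a coordinate's sum over a block must survive delays of every length $k$ up to nearly the block length. The delay $k$ costs memory in proportion to $1/k$, and the harmonic series produces $\log(1/\rho)$. A martingale argument then shows that the block sums account for nearly all the evidence. In particular, the rare events that help distributed protocols do not help here, however large $d$ is.
\end{itemize}

\section{Applications}

\subsection{Online Learning with Bounded Memory}

In prediction with expert advice, the learner chooses $i_t\in\{1,\ldots,d\}$ in each of $T$ rounds and then sees a loss vector in $[0,1]^d$. Suppose that it carries $b$ bits between rounds, so that $i_t$ depends only on this state, on $t$ and on the random coins.

\begin{theorem}\label{thm:regret}
Let $b\le d$. For every such learner, there are i.i.d.\ loss vectors under which its expected regret with respect to some fixed expert is at least
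\[
c\,\min\left\{T,\ \sqrt{\frac{dT}{b}\log\Big(2+\frac{bT}{d}\Big)}\right\},
\]
where $c>0$ is universal.
\end{theorem}

The lower bounds for i.i.d.\ losses in \cite{Sha14,SWXZ22} have order $\sqrt{dT/b}$.

\subsection{Stochastic Optimization}

Section 4.2 of \cite{Sha14} considers minimizing $\mathbf w^\top\E[Z]\mathbf v$ over pairs of probability vectors, given $m$ samples of a matrix $Z\in[-1,1]^{d\times d}$. Let $-Z$ be a hide-and-seek instance with $d^2$ coordinates. If we draw an entry from $\mathbf w\otimes\mathbf v$ as an estimate, the expected optimization error equals $2\rho(1-q)$. Choose $\rho$ as in the proof of Theorem \ref{thm:regret}, with $d^2,m$ in place of $d,T$. Every one-pass algorithm with $\Ocal(d)$ bits of memory then has error $\Omega(\min\{1,\sqrt{d\log(2+m/d)/m}\})$. The earlier bound was $\Omega(\min\{1,\sqrt{d/m}\})$.

\section{Discussion and Open Questions}

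Communication and memory have different prices in hide-and-seek. A machine with a large batch gains by reporting rare events. An online algorithm loses because it must keep weak evidence, at adequate precision, until that evidence becomes useful.

Three questions are left open. First, the constants in Theorems \ref{thm:commlow} and \ref{thm:commup} depend on $K$, so we do not obtain a constant-factor formula when $n\rho^2\to\infty$. Second, our distributed protocol uses earlier messages to choose later ones. Non-interactive protocols lose a logarithmic factor in related problems with $n=1$ \cite{ACST22}, and we have not determined their loss for general $n$. Third, Theorem \ref{thm:memlow} holds for every $b$, but we match it only for $b\ge C\log^2(d/\rho)$.

\appendix

\section{Proofs}\label{app:proofs}

Let $\Pr_0$ be the law under which all signs are fair. Probabilities, expectations and information quantities without a subscript refer to $\Pr_0$. The standard facts (B1)--(B4) are listed in Appendix \ref{app:info}. Put
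\[
\beta=2\rho,\qquad\theta=\artanh\beta,\qquad\kappa=\log\cosh\theta=-\tfrac12\log(1-\beta^2).
\]
Then $\beta\le\theta\le\beta+\beta^3$ and $\beta^2/2\le\kappa\le\theta^2/2$. If $k$ signs $x_1,\ldots,x_k$ have sum $S$, their likelihood ratio (biased against fair) is
\[
\prod_t(1+\beta x_t)=e^{\theta S-k\kappa}.
\]
We use the convex function $\phi(y)=y-1-\log y$, which satisfies $\phi(e^y)=y^2g(y)/2$. The formula $g(y)=2\int_0^1(1-t)e^{ty}dt$ shows that $g$ increases on $\mathbb R$, and that $g(y+v)\le e^vg(y)$ for $v\ge0$.

\subsection{Auxiliary Lemmas}

\begin{lemma}\label{lem:success}
If $\frac1d\sum_jD_{kl}(\Pr_0(\tilde J)\|\Pr_j(\tilde J))\le\Delta$, then
\[
q\le\frac2d+2\Delta,\qquad\Big(1-\frac1d\Big)\log\frac1{1-q}\le\Delta+h(1/d).
\]
Moreover, any estimate based on $M$ instances satisfies $\kl(q\|1/d)\le4\rho^2M$. In particular, $q\ge2/3$ requires $M\ge c\log(d)/\rho^2$.
\end{lemma}
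\begin{proof}
Draw $j$ uniformly, and draw the data from either $\Pr_0$ or $\Pr_j$. The event $\tilde J=j$ has probability $1/d$ in the first experiment and $q$ in the second. By data processing, $\kl(1/d\|q)\le\Delta$. The left side is at least $(\sqrt q-\sqrt{1/d})^2$ by (B1), and at least $-h(1/d)+(1-1/d)\log\frac1{1-q}$ by its definition. For the last part, apply data processing in the other direction. One instance has $D_{kl}(\Pr_j\|\Pr_0)=\psi(\beta)\le\beta^2$.
\end{proof}

Since relative entropy is jointly convex, it suffices to verify the hypothesis of Lemma \ref{lem:success} for deterministic protocols. The next lemma is a form of the rectangle property, as used in \cite{BJKS04,BGMNW16}.

\begin{lemma}\label{lem:rect}
Divide the instances into disjoint parts, and let $L_{ij}$ be the likelihood ratio of coordinate $j$ in part $i$. Let $\Pi$ be a function of the data whose level sets are product sets across the parts. Then the parts are independent given $\Pi$, and
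\[
D_{kl}({\Pr}_0(\Pi)\|{\Pr}_j(\Pi))=\sum_i\E\,\phi(\E[L_{ij}\mid\Pi]).
\]
\end{lemma}
\begin{proof}
A product measure conditioned on a product set is a product measure. So the likelihood ratio of $\Pi$ is $\E[\prod_iL_{ij}\mid\Pi]=\prod_i\E[L_{ij}\mid\Pi]$. Take the expectation of minus its logarithm, and note that each factor has mean one.
\end{proof}

\begin{lemma}\label{lem:binom}
Let $S$ be a sum of $n$ fair signs, and put $Z=S/\sqrt n$. Let $u=\psi^{-1}(\ell\log(2)/n)$ and $z=u\sqrt n$. Then
\[
\Pr(Z\ge z+v)\le2^{-\ell}e^{-vz-v^2/2}\quad(v\ge0),\qquad\Pr(Z\ge z-4)\ge2^{-\ell}/4.
\]
\end{lemma}
\begin{proof}
Let $u'=u+v/\sqrt n$. If $u'>1$, the first probability is zero. Otherwise Chernoff's bound makes it at most $e^{-n\psi(u')}$. Since $\psi'(y)=\artanh y\ge y$, we have $n\psi(u')\ge\ell\log2+vz+v^2/2$.

The second inequality is immediate if $u=1$. Otherwise, let $s$ be the largest possible value of $S$ that is at most $nu$. Then $s>nu-2$, and $s\ge0$ because $nu\ge\sqrt{n\ell}\ge1$. Let $Q$ be the law of $n$ independent signs of mean $s/n$. An integer mean of a binomial distribution is also a median \cite{KB80}, so $Q(S\le s)\ge1/2$. By Chebyshev's inequality, $Q(s-2\sqrt n\le S\le s)\ge1/4$. On this event $Z\ge z-4$, and
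\[
\frac{d\Pr_0}{dQ}=\exp\big(-n\psi(s/n)+(s-S)\artanh(s/n)\big)\ge2^{-\ell}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:commlow}}\label{sub:commlow}

In this subsection and the next, constants may depend on $K$. A \emph{column} is the list of the $n$ values of one coordinate in a batch. Put $\mu=\theta\sqrt n$, so that $\mu^2=\Theta(n\rho^2)$ and $\mu\le C$. A column with normalized sum $Z$ has likelihood ratio $L=e^{\mu Z-n\kappa}$, where $0\le n\kappa\le\mu^2/2$. With $z$ as in Lemma \ref{lem:binom},
\begin{equation}\label{eq:sigma}
0\le\mu z-\sigma\le n\beta^3\le C.
\end{equation}
Let $c_1=2\mu+2$. From $|\log L|\le\mu|Z|+\mu^2/2$ and $|L-1|\le|\log L|e^{|\log L|}$, we get
\begin{equation}\label{eq:Lbound}
(\log L)^2\le C\mu^2(1+Z^2/4),\qquad(L-1)^2\le C\mu^2e^{c_1|Z|}.
\end{equation}
For $t\ge0$, split the tail into unit intervals starting at $z+v_k$, where $v_k=c_1+t+k$. Lemma \ref{lem:binom} gives
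\begin{equation}\label{eq:tail}
\E[(L-1)^2;\,Z>z+c_1+t]\le C\mu^22^{-\ell}\sum_{k\ge0}e^{c_1(z+v_k+1)-v_kz-v_k^2/2}\le C\mu^22^{-\ell}e^{-t^2/2}.
\end{equation}
The last step uses $v_k\ge c_1$ and $c_1v_k-v_k^2/2=c_1^2/2-(t+k)^2/2$.

The following estimate for a single column takes the place of a bounded likelihood ratio assumption.

\begin{lemma}\label{lem:column}
Let $Q$ be any law for a column, and let $a$ be its relative entropy with respect to the uniform law. For every $\zeta\ge0$,
\[
\phi(\E_QL)\le C\mu^2g(\mu\zeta)\,a+C\min\{1,a\}\,\E_Q[(L-1)^2;\,Z>\zeta].
\]
\end{lemma}
\begin{proof}
Let $f$ be the density of $Q$, and let $\eta(y)=y\log y-y+1\ge0$, so that $\E\eta(f)=a$. Set $A=e^{2+Z^2/4}$. Let $\nu$ be the measure with density $(f-1)\mathbf 1\{f>A\}$; then $0\le\nu\le Q$. Where $f>A$, we have $\eta(f)\ge f(1+Z^2/4)$. Hence
\begin{equation}\label{eq:nu}
\int(1+Z^2/4)\,d\nu\le a,\qquad\int d\nu\le\min\{1,a\}.
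\end{equation}
Write $r=\E_QL$. Then $r-1=\E[(f-1)(L-1)]=y_1+y_2+y_3$, where
\[
y_1=\E[(f-1)(L-1);\,f\le A],\qquad y_2=\int_{Z\le\zeta}(L-1)\,d\nu,\qquad y_3=\int_{Z>\zeta}(L-1)\,d\nu.
\]
Let $\Phi(y)=y^2/(1+|y|)$. It is convex and satisfies $\Phi(3y)\le9\Phi(y)$, so $\Phi(r-1)\le3\sum_i\Phi(y_i)$. We bound the three terms in turn.

Since $\eta''(y)=1/y$, we have $(f-1)^2\le2A\eta(f)$ where $f\le A$. Cauchy--Schwarz, (\ref{eq:Lbound}) and the tail bound $\Pr(|Z|\ge v)\le2e^{-v^2/2}$ give
\[
\Phi(y_1)\le y_1^2\le2a\,\E[A(L-1)^2]\le C\mu^2a.
\]
Next, $\phi(1+y)=\int_0^y\frac{t}{1+t}dt\ge\Phi(y)/2$ for $y>-1$. So where $Z\le\zeta$,
\[
\Phi(L-1)\le(\log L)^2g(\log L)\le C\mu^2(1+Z^2/4)\,g(\mu\zeta).
\]
Jensen's inequality applies to $\nu$, because its mass is at most one and $\Phi(0)=0$. Together with (\ref{eq:nu}), it gives $\Phi(y_2)\le C\mu^2g(\mu\zeta)a$. Finally, Cauchy--Schwarz and (\ref{eq:nu}) give
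\[
\Phi(y_3)\le y_3^2\le\min\{1,a\}\,\E_Q[(L-1)^2;\,Z>\zeta].
\]

It remains to pass from $\Phi$ to $\phi$. If $r\ge1/2$, then $\phi(r)\le C\Phi(r-1)$. If $r<1/2$, then $\Phi(r-1)\ge1/6$, and Jensen's inequality and (B3) give
\[
\phi(r)\le-\log r\le-\E_Q\log L\le\mu\sqrt{2a}+\mu^2/2\le\mu^2a+C\Phi(r-1).
\]
Since $g(\mu\zeta)\ge1$, the lemma follows in both cases.
\end{proof}

\begin{lemma}\label{lem:message}
Let $W$ be a function of one batch that takes at most $2^b$ values, and let $L_j$ be the likelihood ratio of column $j$. Then
\[
\sum_{j=1}^d\E\,\phi(\E[L_j\mid W])\le C\mu^2b\,g(\sigma).
\]
\end{lemma}
\begin{proof}
Let $w$ be a value of probability $\pi_w>0$. Let $Q_{jw}$ be the law of column $j$ given $W=w$, and let $a_{jw}$ be its relative entropy with respect to the uniform law. Its density is at most $1/\pi_w$. By (B2), $\sum_ja_{jw}\le\log(1/\pi_w)$, and the average of this bound over $w$ is $H(W)\le b$. We apply Lemma \ref{lem:column} to each $Q_{jw}$, sum over $j$ and average over $w$. The choice of $\zeta$ depends on which term attains the minimum defining $\ell$. In each case, (\ref{eq:sigma}) lets us replace $g(\mu z+C)$ by $Cg(\sigma)$.

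If $\ell=n$, take $\zeta=z=\sqrt n$. The second term in Lemma \ref{lem:column} vanishes, and the first gives the result.

If $\ell=\log_2(2+d/b)$, take $\zeta=z+c_1$. The first term again contributes at most $C\mu^2bg(\sigma)$. The average of $Q_{jw}$ over $w$ is uniform, so by (\ref{eq:tail}) the second term contributes at most $Cd\mu^22^{-\ell}\le C\mu^2b$.

If $\ell=b$, put $v_w=\max\{0,\log(2^{-b}/\pi_w)\}$ and take $\zeta=z+c_1+\sqrt{2v_w}$. The density of $Q_{jw}$ is at most $2^be^{v_w}$. By (\ref{eq:tail}), the second term is therefore at most $C\mu^2a_{jw}$. Thus
\[
\sum_j\phi(\E[L_j\mid W=w])\le C\mu^2g(\sigma)\,e^{\mu\sqrt{2v_w}}\,(b+v_w).
\]
As $W$ has at most $2^b$ values, $\Pr(v_W>v)\le e^{-v}$ for all $v\ge0$. Hence $\E[e^{\mu\sqrt{2v_W}}(b+v_W)]\le Cb$.
\end{proof}

Now let $\Pi$ be the transcript of a deterministic interactive protocol. Its level sets are product sets across the machines. Fix machine $i$. By conditional independence, $\E[L_{ij}\mid\Pi]$ does not change if we also condition on the other batches. Once those are fixed, $\Pi$ is determined by the bits that machine $i$ writes. These strings form a prefix-free set with lengths at most $b$, so there are at most $2^b$ of them. Lemma \ref{lem:message} thus applies conditionally on the other batches. Summing over $i$ with Lemma \ref{lem:rect}, we obtain
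\begin{equation}\label{eq:commkl}
\frac1d\sum_jD_{kl}({\Pr}_0(\Pi)\|{\Pr}_j(\Pi))\le C\,g(\sigma)\,\frac{mn\rho^2b}{d}.
\end{equation}
Data processing and Lemma \ref{lem:success} complete the proof.

\subsection{Proof of Theorem \ref{thm:commup}}

The lower bound follows from Theorem \ref{thm:commlow} and the last part of Lemma \ref{lem:success}. For the upper bound we construct a $(b,n,m)$ protocol with two stages.

\subsubsection*{Forming a shortlist}

Let $k=2^{\lfloor\ell\rfloor}$, and let $\lambda$ be the expected maximum of the likelihood ratios of $k$ independent fair columns. Clearly $1\le\lambda\le k$. By Lemma \ref{lem:binom}, with probability at least $1-e^{-1/8}$ one of these columns has $Z\ge z-4$. So (\ref{eq:sigma}) gives $\lambda\ge ce^\sigma$.

Partition the coordinates into groups of size $k$, filling the last group with simulated fair coordinates. Since $k\le2+d/b\le2d$, there are at most $3d/k$ groups. A \emph{vote} in a group names the member with the largest column sum, with ties broken uniformly at random. By change of measure and symmetry, a vote in the group of $j$ names $j$ with $\Pr_j$-probability
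\[
\E[L_j\mathbf 1\{j\text{ is named}\}]=\lambda/k.
\]
For each group, collect votes from $\lceil3k/\lambda\rceil\le4k/\lambda$ different machines. The shortlist consists of the real coordinates that receive a vote. It has at most $12d/\lambda$ members, and it misses $j$ with probability at most $e^{-3}<0.05$.

One machine can vote in $\lfloor b/\lfloor\ell\rfloor\rfloor\ge b/(2\ell)$ groups. The number of machines used is therefore at most
\[
\frac{4k}\lambda\Big(\frac{6d\ell}{kb}+1\Big)\le\frac{28d\ell}{b\lambda}+8\le\frac{C}{n\rho^2}\Big(\frac db\,\sigma^2e^{-\sigma}+1\Big),
\]
where we used $k\le2+d/b$ and $4n\rho^2\ell\le\sigma^2$.

\subsubsection*{Searching the shortlist}

This stage is median elimination \cite{EMM06}. Each new machine reports the signs of up to $b$ column sums, replacing a zero by a fair sign. A reported sign has mean zero for a fair coordinate. For coordinate $j$ it has mean
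\[
\gamma=e^{-n\kappa}\,\E\sinh(\mu|Z|)\ge c\mu,
\]
since $\E Z^2=1$ and $\E Z^4\le3$ imply $\E|Z|\ge1/\sqrt3$.

Round $i=1,2,\ldots$ takes place if the current list has size $d_i>b$. Collect $\lceil8(i+3)/\gamma^2\rceil$ signs for each member, and keep the $\lceil d_i/2\rceil$ members with the highest averages. To lose $j$, either its average must be at most $\gamma/2$, or at least $d_i/2$ fair members must have averages above $\gamma/2$. By Hoeffding's and Markov's inequalities, this has probability at most $3e^{-i-3}$. These probabilities sum to less than $0.1$. When at most $b$ members remain, collect $\lceil8\log(10d)/\gamma^2\rceil$ signs for each and output the best one. (If none remain, output anything.) If $j$ is still listed, this step fails with probability at most $0.1$. The total error probability is below $1/3$.

Since $d_i\le(2/3)^{i-1}\cdot12d/\lambda$, this stage uses at most $C\gamma^{-2}(d/(b\lambda)+\log d)$ machines. Adding the two stages and using $(1+\sigma^2)e^{-\sigma}\le C/g(\sigma)$ proves the theorem.

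\subsection{Proof of Theorem \ref{thm:memlow}}

Fix a deterministic protocol with input instances $X_1,\ldots,X_m$, and put $B=pb\log2$. For $0\le t\le m$, let $Y_t$ list the $p$ states reached after $t$ instances, one from each pass. Then $H(Y_t)\le B$. Each pass starts where the previous one ended, so $Y_m$ determines $Y_0$. Hence $Y_t$ is a function of $Y_m$ and $X_1,\ldots,X_t$.

Let $\Tcal\subseteq\{0,\ldots,m\}$ be a set of cut points containing $0$ and $m$, and write $Y_\Tcal=(Y_t)_{t\in\Tcal}$. We use the following property.
\begin{quote}
(R) The level sets of $Y_\Tcal$ are product sets across the segments $(s,t]$ between consecutive cuts. The factor for $(s,t]$ depends only on the values of $Y_s$ and $Y_t$.
\end{quote}
Indeed, that factor consists of the inputs on $(s,t]$ which take each pass from its prescribed state at $s$ to its prescribed state at $t$. The level set is contained in the product of these factors. If the level set is nonempty, the prescribed starting and ending states of the passes are consistent, and the reverse inclusion follows by induction along the execution.

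For now, let $N$ be a divisor of $m$, and split the stream into consecutive blocks $\Ical$ of length $N$. Put $\Pi=(Y_0,Y_N,\ldots,Y_m)$ and $S_{\Ical j}=\sum_{t\in\Ical}X_{t,j}$. We first bound what $\Pi$ reveals about these sums.

\begin{lemma}\label{lem:lags}
For every integer $2\le k_0\le N$,
\[
F:=\sum_{\Ical,j}\E\big(\E[S_{\Ical j}\mid\Pi]\big)^2\le\frac{2mB\,(1+3k_0/N)}{\log k_0}.
\]
\end{lemma}
\begin{proof}
For $s\le t$, define
\[
I_{s,t}=I(X_s;Y_t,Y_m\mid X_{<s})=I(X_s;Y_m\mid X_{<s})+I(X_s;Y_t\mid Y_m,X_{<s}).
\]
Fix a delay $k\le k_0$. For $s$ in a block $\Ical$, put $e(s)=\min\{s+k-1,\max\Ical\}$ and
\[
U_{s,j}=\E[X_{s,j}\mid Y_{s-1},Y_{e(s)}].
\]
The variable $Y_{s-1}$ is determined by $(X_{<s},Y_m)$, and $X_s$ is independent of $X_{<s}$. So (B4) gives
\begin{equation}\label{eq:U}
\sum_j\E U_{s,j}^2\le2I(X_s;Y_{s-1},Y_{e(s)})\le2I_{s,e(s)}.
\end{equation}

Let $\Rcal$ consist of the elements of $\Ical$ in one residue class modulo $k$. Let $\Tcal$ consist of all block boundaries and the points $s-1$ for $s\in\Rcal$. For each $s\in\Rcal$, the interval $(s-1,e(s)]$ is a segment of $\Tcal$. By (R), $U_{s,j}=\E[X_{s,j}\mid Y_\Tcal]$, and the instances indexed by $\Rcal$ are independent given $Y_\Tcal$. For distinct $s,s'\in\Rcal$, it follows that $\E[U_{s,j}U_{s',j}]=\E[X_{s,j}X_{s',j}]=0$. Since $Y_\Tcal$ determines $\Pi$,
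\[
\E\Big(\E\Big[\sum_{s\in\Rcal}X_{s,j}\,\Big|\,\Pi\Big]\Big)^2\le\E\Big(\sum_{s\in\Rcal}U_{s,j}\Big)^2=\sum_{s\in\Rcal}\E U_{s,j}^2.
\]
Apply Cauchy--Schwarz over the $k$ classes, sum over $\Ical$ and $j$, and use (\ref{eq:U}). This gives
\begin{equation}\label{eq:delay}
\frac F{2k}\le\sum_{s=1}^mI_{s,e(s)}.
\end{equation}

Now sum (\ref{eq:delay}) over $k=1,\ldots,k_0$. The left side becomes at least $F\log(k_0)/2$. Among the terms with $e(s)=s+k-1$, each pair $(s,t)$ occurs at most once and each $s$ occurs at most $k_0$ times. By the chain rule, these terms total at most
\[
k_0\sum_sI(X_s;Y_m\mid X_{<s})+\sum_{t=1}^m\sum_{s\le t}I(X_s;Y_t\mid Y_m,X_{<s})\le k_0B+mB.
\]
For fixed $k$ and $\Ical$, the remaining terms all have $t=\max\Ical$, so they total at most $H(Y_t,Y_m)\le2B$. There are $k_0m/N$ such choices of $k$ and $\Ical$. As $N\le m$, the whole sum is at most $mB(1+3k_0/N)$.
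\end{proof}

Next we pass from sums to likelihood ratios. The errors will be summed over all $d$ coordinates, so each must be proportional to the information held about its own coordinate. Let $\Pi^*=(Y_0,Y_1,\ldots,Y_m)$, and define
\[
v_{\Ical j}=\sum_{t\in\Ical}\E\big(\E[X_{t,j}\mid\Pi^*]\big)^2,\qquad
r_{\Ical j}=\E\Big[\prod_{t\in\Ical}(1+\beta X_{t,j})\,\Big|\,\Pi\Big].
\]
By (B4),
\begin{equation}\label{eq:vsum}
\sum_{\Ical,j}v_{\Ical j}\le2H(\Pi^*)\le2mB.
\end{equation}

\begin{lemma}\label{lem:linear}
Suppose that $N\beta^2\le1/128$ and $4\beta\le\epsilon\le1/8$. Fix $\Ical$ and $j$, and drop them from the notation. Then
\begin{align}
\E\big(r-1-\beta\,\E[S\mid\Pi]\big)^2&\le144N\beta^4v,\label{eq:lin1}\\
\E\,\phi(r)&\le\frac{\E(r-1)^2}{2(1-4\epsilon)}+\frac{CN\beta^4v}{\epsilon^2}.\label{eq:lin2}
\end{align}
\end{lemma}
\begin{proof}
For $0\le i\le pm$, let $\Fcal_i$ be generated by the states produced in the first $i$ steps of the execution. Each atom of $\Fcal_i$ is a product set across the instances, and a step refines only the factor of the instance it reads. Put
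\[
L=\prod_{t\in\Ical}(1+\beta X_{t,j}),\qquad\bar x_t^i=\E[X_{t,j}\mid\Fcal_i],\qquad R_i=\E[L\mid\Fcal_i]=\prod_{t\in\Ical}(1+\beta\bar x^i_t).
\]
Write $R=R_{pm}=\E[L\mid\Pi^*]$, so that $r=\E[R\mid\Pi]$.

Let $\xi_i$ be the increments of the martingale $\E[S\mid\Fcal_i]$. At most one $\bar x_t^i$ changes in each step. Hence $|\xi_i|\le2$ and
\[
R_i=R_{i-1}(1+\beta c_i\xi_i).
\]
Here $c_i=1/(1+\beta\bar x_t^{i-1})$ if step $i$ reads an instance $t\in\Ical$, and otherwise $c_i=1$ and $\xi_i=0$. In both cases $c_i$ is $\Fcal_{i-1}$-measurable, $0<c_i\le2$ and $|c_i-1|\le2\beta$. Conditional independence of the instances makes the variables $\bar x_t^{pm}$ orthogonal, and it bounds the conditional variance of $S$. Therefore
\[
\E\sum_i\xi_i^2=v,\qquad\E\Big[\sum_{i'>i}\xi_{i'}^2\,\Big|\,\Fcal_i\Big]\le\mathrm{Var}(S\mid\Fcal_i)\le N.
\]
Let $A_i=\max_{i'\le i}(R_{i'}-1)^2$, so that $A_0=0$. Summation by parts and Doob's $L^2$ inequality give
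\[
\E\sum_i\xi_i^2A_{i-1}=\E\sum_i(A_i-A_{i-1})\sum_{i'>i}\xi_{i'}^2\le N\,\E A_{pm}\le4N\,\E(R-1)^2.
\]
The remainder
\[
\Ecal=R-1-\beta\sum_i\xi_i=\beta\sum_i\xi_i(c_iR_{i-1}-1)
\]
is a sum of martingale differences, and $(c_iR_{i-1}-1)^2\le8A_{i-1}+8\beta^2$. Thus
\[
\E\Ecal^2\le32N\beta^2\,\E(R-1)^2+8\beta^4v,\qquad\E(R-1)^2\le2\beta^2v+2\,\E\Ecal^2.
\]
Since $64N\beta^2\le1/2$, these two inequalities imply
\begin{equation}\label{eq:R}
\E\Ecal^2\le144N\beta^4v,\qquad\E(R-1)^2\le5\beta^2v.
\end{equation}
Conditioning $\Ecal$ on $\Pi$ proves (\ref{eq:lin1}).

For (\ref{eq:lin2}) we must control $\phi$ near zero. Let $\chi(y)=\phi(\min\{1,y/(1-2\epsilon)\})$, a convex nonincreasing function. We claim that
\begin{equation}\label{eq:chi}
\phi(y)\le\frac{(y-1)^2}{2(1-4\epsilon)}+4\chi(y)\qquad(y>0).
\end{equation}
For $y\ge1-4\epsilon$, this follows from $\phi(y)=\int_1^y\frac{t-1}tdt$. For smaller $y$, we have $y/(1-2\epsilon)\le\sqrt y$. Hence $\chi(y)\ge\phi(\sqrt y)\ge\phi(y)/4$, where the last step uses that $g$ is increasing.

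Let $\tau$ be the first $i$ with $R_i\le1-\epsilon$, or $\infty$ if there is none. By the maximal inequality and (\ref{eq:R}), $\Pr(\tau<\infty)\le5\beta^2v/\epsilon^2$. If $\tau=\infty$, then $\chi(R)=0$. If $\tau<\infty$, then $R_\tau\ge(1-\epsilon)(1-4\beta)\ge1-2\epsilon$, so $\chi(R)\le\phi(R/R_\tau)$. On this event, Jensen's inequality gives
\[
\E[\phi(R/R_\tau)\mid\Fcal_\tau]\le\E[\phi(L/R_\tau)\mid\Fcal_\tau]=\sum_{t\in\Ical}\E\Big[\phi\Big(\frac{1+\beta X_{t,j}}{1+\beta\bar x_t^\tau}\Big)\,\Big|\,\Fcal_\tau\Big]\le CN\beta^2.
\]
The equality holds because $L/R_\tau$ and each of its factors have conditional mean one. The last inequality holds because each factor is within $4\beta$ of one. We conclude that $\E\chi(r)\le\E\chi(R)\le CN\beta^4v/\epsilon^2$, and (\ref{eq:chi}) gives (\ref{eq:lin2}).
\end{proof}

We can now prove the theorem. Let $\Lambda=\log(1/\rho)$, and first suppose that $\rho$ is below a sufficiently small universal constant. Choose
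\[
\epsilon=1/\Lambda,\qquad N=\lfloor\epsilon^4/\beta^2\rfloor,\qquad k_0=\lfloor\epsilon N\rfloor.
\]
The hypotheses of both lemmas hold, and $\log k_0=2\Lambda-\Ocal(\log\Lambda)$. Append ignored instances until $N$ divides $m$. Since $m\ge\rho^{-2}$, this multiplies $m$ by at most $1+\epsilon$. Lemma \ref{lem:lags} gives $F\le(1+\Ocal(\log(\Lambda)/\Lambda))\,mB/\Lambda$. By the triangle inequality, (\ref{eq:vsum}) and (\ref{eq:lin1}),
\[
\Big(\sum_{\Ical,j}\E(r_{\Ical j}-1)^2\Big)^{1/2}\le\beta\sqrt F+\beta\epsilon^2\sqrt{288mB}.
\]
The error terms in (\ref{eq:lin2}) sum to at most $C\epsilon^2\beta^2mB$. So (R) and Lemma \ref{lem:rect} give
\[
\sum_jD_{kl}({\Pr}_0(\Pi)\|{\Pr}_j(\Pi))=\sum_{\Ical,j}\E\,\phi(r_{\Ical j})\le\Big(1+\Ocal\Big(\frac{\log\Lambda}\Lambda\Big)\Big)\frac{\beta^2mB}{2\Lambda}.
\]
Here $\beta^2mB/(2\Lambda)=2\rho^2mpb/\log_2(1/\rho)$. The output is a function of $\Pi$, so Lemma \ref{lem:success} gives both assertions.

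For the remaining values of $\rho$, which are bounded away from zero, regard the algorithm as an interactive $(pb,1,m)$ protocol. Then (\ref{eq:commkl}) bounds the average relative entropy by $\Ocal(\rho^2mpb/d)$. This is at most $\Delta$ if the constant in the theorem is large enough.

\subsection{Proof of Theorem \ref{thm:memup}}

Constants in this proof may depend on $\epsilon$ and $\delta$. We may assume $p\le d$, because at $p=d$ the first term of the claimed bound is already $\Ocal(\rho^{-2})$. The protocol runs one sequential probability ratio test \cite{Wald47} per coordinate, with staggered starting times.

\subsubsection*{The test}

Put $\alpha=\log(1/\delta)+\epsilon$ and $\delta'=(\delta-e^{-\alpha})/2$, and let
\[
t_{\max}=\lceil(\alpha+2\log(2d/\delta'))/\rho^2\rceil.
\]
After reading $t$ signs with sum $S_t$, a test has log-likelihood ratio $G_t=\theta S_t-t\kappa$. It rejects as soon as $G_t\le-\alpha$. It accepts as soon as $G_t\ge\log(2d/\delta')$, or at time $t_{\max}$ if it is still undecided. Let $\tau$ be its stopping time.

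For the biased coordinate, $e^{-G_t}$ is a martingale of mean one, so the test rejects with probability at most $e^{-\alpha}$. For a fair sign $x$, we have $\E\sqrt{1+\beta x}\le1-\beta^2/8$. Hence a fair coordinate satisfies
\begin{equation}\label{eq:life}
\Pr(\tau>t)\le\Pr(G_t>-\alpha)\le e^{\alpha/2-t\rho^2/2}.
\end{equation}
Apply the second inequality at $t_{\max}$, and apply the maximal inequality to the martingale $e^{G_t}$. Together they show that a fair coordinate is accepted with probability at most $\delta'/d$. Also, Wald's identity gives $\kappa\,\E\tau=-\E G_\tau\le\alpha+\theta+\kappa$, so
\begin{equation}\label{eq:wald}
\E\tau\le\frac{\alpha+5\rho}{2\rho^2}.
\end{equation}

\subsubsection*{The schedule and its memory}

Let $T=\lceil\epsilon/\rho^2\rceil$. We use $w$ lanes, with $w$ chosen below. At times $0,T,2T,\ldots$ of each pass, every lane starts the test of a new coordinate, according to a fixed list. A lane may hold several running tests. It suffices to have $\lceil d/(pw)\rceil$ starting times per pass, so every test ends within its pass if
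\begin{equation}\label{eq:length}
m=T\lceil d/(pw)\rceil+t_{\max}.
\end{equation}
At the first acceptance, the protocol stores that coordinate as its answer and stops updating.

A running test of age $t$ is stored as a record. The record contains a flag bit, $\lfloor t/T\rfloor$ in unary, and the sign of $S_t$. It also contains the remainder of $|S_t|$ modulo $\lceil1/\rho\rceil$ in binary, and the quotient in unary. Its length is at most
\[
\log_2(1/\rho)+t/T+\rho|S_t|+5.
\]
One further bit ends the list of records in each lane. The update function knows the position and the pass, so the lane and $\lfloor t/T\rfloor$ identify both the coordinate and its exact age. While a test runs, $t\le t_{\max}$ and $\theta|S_t|\le|G_t|+t\kappa\le C\log d$. So no record is longer than $C\log(d/\rho)$.

For the analysis, let all tests run to completion. At any fixed step, the ages of the tests started in one lane during the current pass are distinct terms of a progression $t_i=t_0+iT$, with $0\le t_0<T$. The expected number of fair tests still running in that lane is at most $\sum_{i\ge0}\Pr(\tau>iT)\le1+\E\tau/T$. By Cauchy--Schwarz and (\ref{eq:life}), the terms after $\log_2(1/\rho)$ in their record lengths have expected total at most
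\[
\sum_{i\ge0}\big(t_i/T+\rho\sqrt{t_i}+5\big)e^{\alpha/4-t_i\rho^2/4}\le C,
\]
because $\epsilon\le T\rho^2\le2$. Now use (\ref{eq:wald}) and the boundedness of $\rho\log(1/\rho)$. The expected length of a lane, excluding the record of the biased coordinate, is at most
\[
\omega=\Big(1+\frac{\alpha}{2\rho^2T}\Big)\log_2(1/\rho)+C.
\]

Put $b'=b/(1+3\epsilon)$ and $w=\lfloor b'/\omega\rfloor$. Record lengths of different coordinates are independent, where an absent record has length zero. By the multiplicative Chernoff bound, the total length of the lanes, excluding the biased record, exceeds $(1+\epsilon)b'$ with probability at most $\exp(-cb/\log(d/\rho))$. There are $pm\le Cd^2/\rho^2$ steps. So if $b\ge C\log^2(d/\rho)$ with $C$ large enough, the probability that this ever happens is at most $\delta'$. The biased record, a stopping flag and the answer fit in the remaining $2\epsilon b'$ bits. If the memory would overflow, the protocol gives up. Its total error probability is at most $e^{-\alpha}+2\delta'=\delta$.

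The assumption on $b$ also gives $w\ge b/((1+4\epsilon)\omega)$. Moreover,
\[
T\omega\le\frac{(\alpha+2\epsilon)\log_2(1/\rho)+C}{2\rho^2}.
\]
Substituting into (\ref{eq:length}), we get
\[
m\le(1+4\epsilon)\Big(\log\frac1\delta+3\epsilon\Big)\frac{d\,(\log_2(1/\rho)+C)}{2pb\rho^2}+C\,\frac{\log d}{\rho^2}.
\]
Running the construction with a suitably smaller $\epsilon$ proves the theorem.

\subsection{Proof of Theorem \ref{thm:regret}}

Put $y=bT/d$ and $\rho=c_0\min\{1,\sqrt{\log(2+y)/y}\}$, where $c_0\le1/4$ is a small constant. Draw instances $X_t$ from $\Pr_j$, and give expert $i$ the loss $(1-X_{t,i})/2$ in round $t$. Each round with $i_t\ne j$ adds $\rho$ to the expected regret with respect to $j$.

For fixed $t$, freeze the state after round $t-1$. Then $i_t$ is the output of a one-pass $b$-memory protocol on $\max\{T,\lceil\rho^{-2}\rceil\}$ instances. We have $\log(1/\rho)\ge\log(1/c_0)$, and $\log(1/\rho)\ge c\log(2+y)$ for a universal $c$. So the quantity in Theorem \ref{thm:memlow} satisfies
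\[
\Delta\le C\,\frac{\rho^2y+b/d}{\log(1/\rho)}\le C\Big(c_0^2+\frac1{\log(1/c_0)}\Big)\le\frac18
\]
for small enough $c_0$. Hence $\frac1d\sum_j\Pr_j(i_t=j)\le3/4$ in every round. Summing over $t$ shows that the expected regret is at least $\rho T/4$ for some $j$.

\section{Basic Results in Information Theory}\label{app:info}

We use the chain rule, data processing and joint convexity of relative entropy \cite{CT06}, together with four standard facts about distributions on finite sets.
\begin{itemize}
\item[(B1)] $D_{kl}(Q\|P)\ge\sum_x(\sqrt{Q(x)}-\sqrt{P(x)})^2$.
\item[(B2)] If $P=\prod_iP_i$ and $Q$ has marginals $Q_i$, then $\sum_iD_{kl}(Q_i\|P_i)\le D_{kl}(Q\|P)$. If $Q$ is $P$ conditioned on an event of probability $\pi$, the right side equals $\log(1/\pi)$.
\item[(B3)] If $\E_Pe^{tZ}\le e^{t^2/2}$ for all real $t$, then $|\E_QZ|\le\sqrt{2D_{kl}(Q\|P)}$. This follows by optimizing $t$ in the inequality $t\,\E_QZ\le D_{kl}(Q\|P)+\log\E_Pe^{tZ}$. The hypothesis holds for a normalized sum of fair signs.
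\item[(B4)] If $X$ is a vector of independent fair signs, then $\sum_i\E(\E[X_i\mid W])^2\le2I(X;W)\le2H(W)$ for every random variable $W$. To see this, apply (B3) and (B2) to the law of $X$ given $W$, and average over $W$.
\end{itemize}

\end{document}
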